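# The Critical Noise of Infinite-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for functions corrupt the data with a Gaussian field, and it is often recommended that this field resemble the data. We show that for standard non-Gaussian data such a noise destroys no information, and we find the exact roughness at which it begins to work.

Let the data be a nonlinear image of a Gaussian field on a $d$-dimensional torus. For log-normal fields and solutions of Darcy's equation, a noise at most $d/4$ derivatives rougher than the data can be removed exactly, from one sample and at any amplitude. Different data distributions then share the same score. If the noise is rougher by more than $d/4$ derivatives, then for a general class of smooth nonlinear operators the usual sampler converges at a polynomial rate, uniformly in the resolution. This requires neither a Lipschitz score nor data in the Cameron–Martin space of the noise.

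For the $\Phi^4_3$ measure of quantum field theory we find a different threshold. Free-field noise can be removed exactly, while noise that is rougher by any fraction of a derivative eventually erases everything.

## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are increasingly used to generate functions, such as permeability fields, solutions of partial differential equations and configurations of field theories. These objects are stored at a finite resolution, and one wants an algorithm that survives refinement of the grid. Pidstrigach et al. (2024) therefore formulated the model on a Hilbert space. There is no canonical noise on such a space, so the user has to choose one.

They propose two designs. In the first, the noise is rough enough for its Cameron–Martin space to contain the data. In the second, the noise is matched to the data, for instance through the covariance. Their well-posedness theory covers the second design when the data have a density with respect to a Gaussian measure. Exponentiating a Gaussian field already leaves the setting in which matching is known to work. In this paper we ask which noises can be used for such nonlinear data.

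### 1.1 Challenges in Choosing the Noise

Let $X=X_0\sim\mu$ take values in a separable Hilbert space $H$. Let $C$ be a trace-class covariance with Cameron–Martin space $U$. The forward SDE is

$$dX_t=-\tfrac12X_t\,dt+dW_t^U. \tag{1}$$

At a fixed time, $e^{t/2}X_t=X+\sigma W$, where $\sigma^2=e^t-1$ and $W\sim\mathcal N(0,C)$ is independent of $X$. Three difficulties arise.

#### 1.1.1 Loss of information

The law of $X_t$ converges weakly to $\mathcal N(0,C)$. In infinite dimensions this does not mean that $X_t$ forgets $X_0$. A feature that can be read off from $X_t$ at all times is conserved by the time reversal, which therefore cannot generate it.

#### 1.1.2 Data outside the Cameron–Martin space

If $X\notin U$, the conditional law of $X+\sigma W$ given $X$ is singular with respect to the law of $\sigma W$. Closeness to the noise can then only come from averaging over $\mu$. For Gaussian $\mu$, the Feldman–Hájek theorem decides when this happens. It does not apply to nonlinear data.

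#### 1.1.3 Data that look Gaussian at small scales

For some measures the fine-scale fluctuations are asymptotically those of a fixed Gaussian field. These seem ideal for matched noise. However, a weak signal repeated over infinitely many scales may still be recoverable.

### 1.2 Contributions

We call the tail $\sigma$-algebra of (1) its *memory*. Theorem 3 shows that reweighting the data along the memory leaves the score unchanged. At high resolution, such a reweighting is invisible even to the loss in the Cameron–Martin norm.

Our main results concern data $X=F(Z)$. Here $Z$ is a Gaussian field on $\mathbb T^d$ with spectrum $\langle k\rangle^{-2s}$, and the noise has spectrum $\langle k\rangle^{-2\alpha}$. The two designs above correspond to $\alpha<s-d/2$ and $\alpha=s$. We prove that the transition is halfway between them, at

$$\alpha_c=s-d/4 .$$

- For $\alpha<\alpha_c$ and every regular operator $F$, the noised data have finite relative entropy with respect to pure noise, and the memory is trivial (Theorem 7). The discretized sampler satisfies a dimension-independent error bound (Theorem 10).
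- For $\alpha\ge\alpha_c$, including the endpoint, a log-normal field or a Darcy solution is a function of any one of its noised versions. Up to its spatial mean, so is $g(Z)$ for every non-affine analytic $g$ (Theorem 8).
- For $\alpha>\alpha_c$ and frequency cutoff $N$, the time needed to noise $g(Z)$ is $(2(\alpha-\alpha_c)+o(1))\log N$ (Theorem 9).

Finally, Theorem 11 locates the transition for the $\Phi^4_3$ measure exactly at the free field and gives an explicit formula that removes the noise.

### 1.3 Related Work

Function-space diffusion models were developed by Pidstrigach et al. (2024), Kerrigan et al. (2023), Lim et al. (2023) and Hagemann et al. (2023). The distance bound of Pidstrigach et al. assumes a Lipschitz score. Lim et al. treat data in the Cameron–Martin space. Greco (2025) assumes finite entropy and Fisher information with respect to the Gaussian noise measure. Noise adapted to the spectrum of the data is used by Chen and Vanden-Eijnden (2025) and Chen et al. (2026).

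Information-theoretic sampling bounds were given by Reeves and Pfister (2025) and Aghapour and Bayraktar (2026). We use the decomposition of Reeves and Pfister. The new input is Theorem 7, which applies where the Cameron–Martin second moment and the mutual information are both infinite.

For Gaussian data, $d/4$ is the Hilbert–Schmidt exponent in the Feldman–Hájek theorem; see Cheridito (2001) and van Zanten (2007) for fractional Brownian motions. Estimating a local variance by quadratic variation goes back at least to Baxter (1956). Chong et al. (2025) do so for semimartingales in fractional noise. We use this idea as the first step in recovering the whole field. Related degeneracies are known for Gibbs samplers on path space (Roberts and Stramer, 2001) and for score matching with separated modes (Wenliang and Kanagawa, 2020).

Absolute continuity under random shifts is studied by Shamov (2016). Our proof uses the second moment method (Ingster and Suslina, 2003), after a decomposition of $F(Z)$ that appears to be new. The idea of obtaining spatial regularity from equivariance is borrowed from Ebin and Marsden (1970).

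The $\Phi^4_3$ measure is singular with respect to the free field (Barashkov and Gubinelli, 2021). It is also singular with respect to its own smooth shifts; this is Hairer's answer, based on work with Peroni, to Question 1 of Abouzaid et al. (2026). From that answer we take the observation that the Wick cube contains a logarithmically divergent multiple of the field. To our knowledge, exact recovery under added noise and its threshold have not been established before.

### 1.4 A Primer on Random Fields on the Torus

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. We write $\langle k\rangle=(1+|k|^2)^{1/2}$, $(e_k)_{k\in\mathbb Z^d}$ for the real trigonometric orthonormal basis, and $\hat f(p)$ for complex Fourier coefficients. The projection onto $|k|\le N$ is $P_N$, and translation by $\tau$ is $T_\tau$.

We denote Sobolev spaces by $H^a$ and Hölder–Besov spaces by $\mathcal C^a$, and set $\mathcal C^{a-}=\bigcap_{a'<a}\mathcal C^{a'}$. The ambient space $H$ is a Sobolev space of sufficiently negative order.

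The law of $\sum_k\langle k\rangle^{-a}\zeta_ke_k$, with independent standard Gaussians $\zeta_k$, is denoted by $\mathcal N(0,C_a)$. It is translation invariant, its Cameron–Martin space is $H^a$, and its samples lie in $\mathcal C^{(a-d/2)-}$. A centred Gaussian noise $W$ has *smoothness at least $a$* if $\mathbb E\langle W,\varphi\rangle^2\le K\|\varphi\|_{H^{-a}}^2$ for some $K$ and all smooth $\varphi$.

Fix a nonzero smooth radial function $0\le\chi\le1$ supported in $\{1<|\xi|<2\}$. Let $\Delta_j=\chi(2^{-j}D)$ be the associated Fourier multiplier. For a stationary Gaussian field, the blocks $\Delta_j$ with different $j$ are independent.

A random variable is *determined by* another if it almost surely equals a Borel function of it.

## 2 The Memory of the Forward SDE

We use the signal-to-noise ratio $r=1/(e^t-1)$ as the time variable of the reverse process. By time inversion of Brownian motion,

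$$Y_r:=re^{t/2}X_t=rX+B_r, \tag{2}$$

where $B$ is a $C$-Wiener process independent of $X$. The *denoiser* is $m^\mu(r,y)=\mathbb E[X\mid Y_r=y]$. The score of Pidstrigach et al. is an explicit affine function of it. At resolution $N$ the denoiser is $m_N^\mu(r,y)=\mathbb E[P_NX\mid P_NY_r=y]$.

**Definition 1.** The *memory* of (1) is $\mathcal M=\bigcap_{T>0}\sigma(X_t:t\ge T)$, up to null sets. The forward SDE *forgets* if $\mathcal M$ is trivial. It is *invertible* if $X_0$ is determined by $X_t$ for every $t$.

**Lemma 2.** *An event belongs to $\mathcal M$ if and only if it is determined by $X_t$ for every single $t\ge0$.*

By backward martingale convergence, forgetting is equivalent to $\mathbb E[f(X_0)\mid X_t]\to\mathbb Ef(X_0)$ for all bounded $f$. The next result explains why a generative model needs it.

**Theorem 3.** *Let $C=C_\alpha$. Let $\mu$ and $\nu=f\mu$ be probability measures with finite second moments on $H$. Suppose that $\int f\log f\,d\mu<\infty$ and that $f(X_0)$ is $\mathcal M$-measurable under $\mu$. Then $m^\mu$ is a version of $m^\nu$, and for all $0<r_0<r_1<\infty$,*

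$$\lim_{N\to\infty}\int_{r_0}^{r_1}\mathbb E_\nu\big\|m_N^\mu(r,P_NY_r)-m_N^\nu(r,P_NY_r)\big\|_U^2\,dr=0 .$$

Thus one sequence of score models has vanishing loss for two different targets. A sampler that sees the data only through the score cannot approximate both. Consequently, no resolution-independent bound can make the sampling error small by making the loss small and the time horizon large.

In the invertible case, for $\mu$-almost every $x$ the denoiser equals $x$ almost everywhere under $\mathcal N(rx,rC_\alpha)$. This measure has full support. The score therefore has no continuous version unless $\mu$ is a point mass, and bounds for Lipschitz scores do not apply.

We will also need a sufficient condition for forgetting.

**Lemma 4.** *Suppose that $X=\Xi(\xi)+V$, where $\xi$ is Gaussian and $V\in U$ almost surely. Suppose that $\Xi(\xi+\eta)-\Xi(\xi)\in U$ almost surely, for each $\eta$ in a dense subspace of the Cameron–Martin space of $\xi$. Then the forward SDE forgets.*

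In particular, $\mathcal N(0,C_s)$ is forgotten under every noise $C_\alpha$. So is every measure with a density with respect to it. The phenomenon studied below is therefore absent from such examples.

The results of this section are proved in Appendix A.

## 3 Nonlinear Images of Gaussian Fields

Throughout this section and the next,

$$Z\sim\mathcal N(0,C_s),\qquad h=s-d/2>0,\qquad \alpha_c=s-d/4=h+d/4 .$$

### 3.1 Regular Operators

**Definition 5.** Let $0<\theta<\min(h,1)$. A map $F:\mathcal C^\theta\to L^2$ is *regular* if the following hold.

1. The map $\mathcal F(\tau,z)=T_\tau F(T_{-\tau}z)$ is smooth from $\mathbb R^d\times\mathcal C^\theta$ to $L^2$. For each $m\ge0$, its derivative of order $m$ is bounded by $c_m\exp(c_m\|z\|_{\mathcal C^\theta})$.
2. For some $c$ and all $z,w\in\mathcal C^\theta$, we have $\|DF(z)w\|_{L^2}\le c\exp(c\|z\|_{\mathcal C^\theta})\|w\|_{L^2}$.

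The first condition says that $F$ is smooth and that any explicit dependence on position is smooth. The second says that its linearization loses no derivatives. We do not assume that $F$ is local, injective or close to linear.

**Lemma 6.** *The following operators are regular.*

1. *$F(z)=g\circ z$, where $g$ is smooth and $g$ and each of its derivatives grow at most exponentially.*
2. *The Darcy operator $F(z)=\langle D\rangle u$. Here $u$ is the mean-zero solution of $-\nabla\cdot(e^z\nabla u)=f$, for a fixed smooth $f\neq0$ of mean zero.*

The factor $\langle D\rangle$ is a normalization. If $u$ itself is the data, every threshold for $\alpha$ increases by one.

### 3.2 Rough Noise Hides the Data

Define

$$\mathcal K_N(r)=\mathrm{KL}\big(\mathrm{Law}(P_NY_r)\,\|\,\mathrm{Law}(P_NB_r)\big),\qquad N\le\infty .$$

**Theorem 7.** *Let $X=F(Z)$ with $F$ regular, and let $C=C_\alpha$ with $\alpha<\alpha_c$. For every $q\in[1,2]$ with $q>d/(2(s-\alpha))$, there is a constant $K$ such that*

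$$\mathcal K_N(r)\le K(r+r^q)\qquad\text{for all }r>0\text{ and }N\le\infty .$$

*In particular, the law of $X_t$ is absolutely continuous with respect to $\mathcal N(0,(1-e^{-t})C)$ for all $t>0$, and the forward SDE forgets.*

The value $q=2$ is always allowed.

**Proof** (Sketch) Fix $\kappa<1$. We split the part of $X$ at frequency $2^\ell$ into its conditional expectation given the frequencies of $Z$ below $2^{\kappa\ell}$, and a remainder.

The frequencies that are integrated out have a translation-invariant law. Spatial derivatives of the conditional expectation therefore fall only on the low frequencies of $Z$, and these terms sum to a smooth field. After truncation, the remainders sum to a sub-Gaussian field with spectrum at most $\langle k\rangle^{-2\kappa s}$. For such a field, the second moment method only needs a Hilbert–Schmidt condition.

Appendix B contains the details. ∎

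### 3.3 Smooth Noise Can Be Removed Exactly

**Theorem 8.** *Let the noise have smoothness at least $\alpha_c$.*

1. *Let $X=g(Z)$, where $g$ is smooth and $g''$ has at most countably many zeros. Then $g'(Z)^2$ and $X-\int_{\mathbb T^d}X$ are determined by $X_t$ for every $t$. If $(g')^2$ is injective, as for $g=\exp$, the forward SDE is invertible.*
2. *If $X=F(Z)$ for the Darcy operator, the forward SDE is invertible.*

*The hypothesis holds for $C_\alpha$ with $\alpha\ge\alpha_c$. For regular $F$, it also holds when $C$ is the covariance of $F(Z)$.*

**Proof** (Sketch) At high frequency, $\Delta_jg(Z)$ is close to $g'(Z)\Delta_jZ$. The local variance $g'(Z)^2$ can be estimated from about $2^{jd}$ Fourier coefficients. At $\alpha=\alpha_c$, each scale gives an estimate with an error of order one, and averaging over scales removes the error.

The recovered field is itself a rough function of $Z$. We correlate it with the observation a second time to obtain the missing sign information. The argument is carried out in Appendix C. ∎

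For example, the fields $e^{Z+c}$, $c\in\mathbb R$, have equivalent laws with finite relative entropies. By Theorems 3 and 8, they all have the same score when $\alpha\ge\alpha_c$. The score then does not even determine the overall scale of the data.

### 3.4 The Time Horizon at Finite Resolution

At finite resolution the forward SDE always forgets eventually. Above the threshold, the time it needs diverges at an explicit rate.

**Theorem 9.** *Let $X=g(Z)$, with $g$ as in both Lemma 6 and Theorem 8. Let $C=C_\alpha$ with $\alpha>\alpha_c$. Put $b_*=2(\alpha-\alpha_c)$ and $t_N=b\log N$ with $b>0$.*

1. *If $b>b_*$, then $\mathcal K_N\big(1/(e^{t_N}-1)\big)\to0$.*
2. *If $b<b_*$, every Fourier coefficient of $g'(Z)^2$ is a limit in probability of functions of $P_NX_{t_N}$.*

For matched noise, $\alpha=s$, and $D\asymp N^d$ degrees of freedom, the critical horizon is $\frac12\log D$. We prove the theorem in Appendix C.4.

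## 4 Bounding the Sampling Error

Fix a grid $0<r_0<\dots<r_M$, and let $\delta$ be the largest of $r_0$ and the step sizes. Given a measurable approximation $\tilde m$ of $m_N=m_N^\mu$, define

$$\tilde Y_0=\sqrt{r_0}\,\zeta_0,\qquad \tilde Y_{i+1}=\tilde Y_i+(r_{i+1}-r_i)\,\tilde m(r_i,\tilde Y_i)+\sqrt{r_{i+1}-r_i}\,\zeta_{i+1},$$

where the $\zeta_i$ are independent copies of $P_NW$. This is the ancestral sampler of Ho et al. (2020) in the coordinates (2). Its score-matching loss is

$$\varepsilon_{\rm Loss}=\sum_{i<M}(r_{i+1}-r_i)\,\mathbb E\|(\tilde m-m_N)(r_i,P_NY_{r_i})\|_U^2 .$$

Let $d_{\rm BL}$ be the distance between measures defined by test functions on $H$ that are $1$-Lipschitz and bounded by one.

**Theorem 10.** *Under the assumptions of Theorem 7, there is a constant $K$, independent of $N<\infty$, the grid and $\tilde m$, such that*

$$\mathrm{KL}\big(\mathrm{Law}(P_NY_{r_M})\,\|\,\mathrm{Law}(\tilde Y_M)\big)\le K\delta\,(1+r_M^{q-1})+\tfrac12\varepsilon_{\rm Loss}.$$

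*For the grid $r_i=(i+1)(M+1)^{-q/(q+1)}$,*

$$d_{\rm BL}\big(\mathrm{Law}(\tilde Y_M/r_M),\mathrm{Law}(P_NX)\big)\le KM^{-1/(2q+2)}+\varepsilon_{\rm Loss}^{1/2}.$$

**Proof** (Sketch) The denoiser is a martingale, so the discretization errors telescope to its final second moment in $U$. That moment equals $2\mathcal K_N'(r_M)$, which Theorem 7 bounds. See Appendix D. ∎

For the data of Theorem 8 and $h\le\alpha<\alpha_c$, the brackets computed in Appendix C are nonzero, so $X\notin U$ almost surely. The mutual information between $P_NX$ and $P_NY_r$ equals $\frac r2\mathbb E\|P_NX\|_U^2-\mathcal K_N(r)$. It diverges with $N$, although the bound of Theorem 10 does not.

## 5 The $\Phi^4_3$ Measure

The $\Phi^4_3$ measure on $\mathbb T^3$, with coupling $\lambda>0$, is the renormalized version of

$$\exp\Big(-\frac\lambda4\int\Phi^4\Big)\,d\mathcal N(0,C_1)(\Phi).$$

Any finite choice of the renormalized mass is allowed below. A sample differs from a free field, with law $\mathcal N(0,C_1)$, by a field that is almost one derivative smoother. Its local variance is deterministic, so the mechanism of Theorem 8 reveals nothing.

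**Theorem 11.** *Let $X=\Phi$ have the $\Phi^4_3$ law, and let $C=C_\alpha$.*

1. *If $\alpha<1$, the forward SDE forgets.*
2. *If $\alpha\ge1$, the forward SDE is invertible. For every $\sigma>0$,*

$$\Phi=-\frac1{6\lambda\beta}\lim_{J\to\infty}\frac1J\sum_{J<j\le2J}\big(\Delta_j(\Phi+\sigma W)\big)^3, \tag{3}$$

*where each Fourier coefficient converges in probability and*

$$\beta=\int_{\mathbb R^3}\!\int_{\mathbb R^3}\frac{\chi(\xi)\chi(\xi')\chi(\xi+\xi')}{|\xi|^2|\xi'|^2|\xi+\xi'|^2}\,d\xi\,d\xi'>0 .$$

**Proof** (Sketch) The quartic interaction couples three high frequencies to one low frequency. As a result, each block has a third moment proportional to the low-frequency field. After integration against a test function, this signal and the fluctuations are both of order one. Averaging over scales gives (3).

For $\alpha<1$, the field is an explicit cubic function of a white noise, up to an element of $U$. Lemma 4 applies to this function. The complete proof is in Appendix E. ∎

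## 6 Consequences for the Design of Diffusion Models

### 6.1 Choosing the Noise

For log-normal and Darcy data, the results combine as follows.

| Noise exponent | Data in $U$ | Forward SDE | Resolution-independent bound |
|---|---|---|---|
| $\alpha<s-d/2$ | yes | forgets | holds |
| $s-d/2\le\alpha<s-d/4$ | no | forgets | holds |
| $\alpha\ge s-d/4$ | no | invertible | impossible |

The Cameron–Martin design is safe, but it asks for twice the necessary gap in regularity. Matching the covariance needs structural knowledge about the data, such as a density with respect to a Gaussian. Theorem 11 shows that asymptotically Gaussian fine scales are not enough.

### 6.2 Limitations

Exact recovery is proved for the stated families, and it does not hold for every regular operator: the identity is a counterexample. The impossibility statement concerns time horizons that do not depend on the resolution. It leaves open what happens with a horizon that grows as in Theorem 9. For $\Phi^4_3$ with $\alpha<1$, we prove forgetting but no sampling bound. We do not claim that the rate in Theorem 10 is optimal, and we do not study how to attain a small loss from finitely many samples.

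## 7 Summary

We have located the critical noise for basic classes of non-Gaussian random fields. For smooth nonlinear images of a Gaussian field, a gap of more than $d/4$ derivatives between data and noise gives a sampling bound that is uniform in the resolution. For log-normal and Darcy data, any gap of at most $d/4$ makes the forward process invertible. The $\Phi^4_3$ measure passes from complete forgetting to exact invertibility at the free field.

## Appendix A. Proofs for Section 2

We use the following identity of Verdú (2010). Let $\pi,\pi'$ be probability measures with finite second moments on a finite-dimensional space, and let $\pi_r,\pi'_r$ be the corresponding laws of $Y_r$. Then

$$\mathrm{KL}(\pi_r\|\pi'_r)=\frac12\int_0^r\mathbb E_\pi\|m^\pi(u,Y_u)-m^{\pi'}(u,Y_u)\|_U^2\,du. \tag{4}$$

The bridge $(Y_u-\frac urY_r)_{u\le r}$ is independent of $(X,Y_r)$. Hence $m_N(r,P_NY_r)$ is a martingale, and $e_N(r)=\mathbb E\|m_N(r,P_NY_r)\|_U^2$ is nondecreasing. Taking $\pi'=\delta_0$ in (4) gives

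$$\mathcal K_N(r)=\frac12\int_0^re_N(u)\,du. \tag{5}$$

In particular, $\mathcal K_N$ is convex and vanishes at zero.

**Proof of Lemma 2.** By (2), $\mathcal M$ is the germ $\sigma$-algebra of $Y$ at $r=0$. Given $X$, the process $Y$ is a Wiener process with constant drift. Blumenthal's law gives $\mathbb P(A\mid X)\in\{0,1\}$ for $A\in\mathcal M$, so $A$ is determined by $X_0$. By the Markov property,

$$1_A=\mathbb E[1_A\mid X_u,\ u\ge t]=\mathbb E[1_A\mid X_t].$$

Conversely, if $1_A=f_n(X_n)$ almost surely for each integer $n$, then $1_A=\limsup_nf_n(X_n)$ is $\mathcal M$-measurable. ∎

**Proof of Theorem 3.** By Lemma 2, $f(X)$ is determined by $Y_r$. Bayes' formula gives, $\nu$-almost surely,

$$m^\nu(r,Y_r)=\frac{\mathbb E_\mu[f(X)X\mid Y_r]}{\mathbb E_\mu[f(X)\mid Y_r]}=m^\mu(r,Y_r).$$

The likelihood ratio of $P_NY_r$ under the two models is $f_N=\mathbb E_\mu[f(X)\mid P_NY_r]$. It converges almost surely to $f(X)$. Jensen's inequality and Fatou's lemma give $\mathbb E_\mu f_N\log f_N\to\int f\log f\,d\mu$ for every $r>0$. By (4), the integral in the theorem is twice the difference of these entropies at $r_1$ and $r_0$. It therefore tends to zero. ∎

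**Proof of Lemma 4.** Let $A\in\mathcal M$. By Lemma 2, $A=\{X+W\in S\}$ almost surely for a Borel set $S$, and $A$ is also determined by $X$. Hence $A=\{X\in S'\}$ almost surely, where

$$S'=\{x:\mathbb P(x+W\in S)=1\}.$$

The Cameron–Martin theorem gives $S'+U=S'$. Thus $A=\{\Xi(\xi)\in S'\}$ almost surely, and this event is almost surely unchanged by each shift $\xi\mapsto\xi+\eta$. A set invariant under a dense subspace of Cameron–Martin shifts has Gaussian measure zero or one (Bogachev, 1998, Section 2.5). ∎

## Appendix B. Proofs for Rough Noise

### B.1 Proof of Lemma 6

In the first case $\mathcal F(\tau,z)=g\circ z$. Its derivative of order $m$ is $(w_1,\dots,w_m)\mapsto g^{(m)}(z)w_1\cdots w_m$, and both conditions follow.

In the second case, consider $A(z)=-\nabla\cdot e^z\nabla$ between the mean-zero subspaces of $H^1$ and $H^{-1}$. The derivatives of $A$, and its inverse, have norms at most $ce^{\|z\|_\infty}$. Since $\mathcal F(\tau,z)=\langle D\rangle A(z)^{-1}T_\tau f$, the first condition holds. Furthermore,

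$$DF(z)w=\langle D\rangle A(z)^{-1}\nabla\cdot(e^zw\nabla u),\qquad \|DF(z)w\|_{L^2}\le ce^{2\|z\|_\infty}\|\nabla u\|_\infty\|w\|_{L^2}.$$

To bound $\nabla u(x_0)$, divide the equation by $e^{z(x_0)}$ and rescale the ball of radius $\rho=(1+\|z\|_{\mathcal C^\theta})^{-1/\theta}$ around $x_0$ to unit size. The new coefficient has ellipticity and Hölder constants independent of $z$. The interior estimates for equations in divergence form (Gilbarg and Trudinger, 2001, Chapter 8) give

$$|\nabla u(x_0)|\le c\big(\rho^{-d/2}\|\nabla u\|_{L^2}+e^{\|z\|_\infty}\|f\|_\infty\big).$$

This is at most exponential in $\|z\|_{\mathcal C^\theta}$. ∎

### B.2 A Sub-Gaussian Decomposition

**Proposition 12.** *Let $F$ be regular, $\kappa\in(0,1)$ and $a\in\mathbb R$. There are a partition $(\Omega_n)_{n\ge1}$ of the probability space, random fields $G_n,V_n$, and constants $c,c'>0$ with the following properties. Writing $K_n=ce^{cn}$ and $p_n=\mathbb P(\Omega_n)$, we have $p_n\le ce^{-c'n^2}$ and*

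$$F(Z)=G_n+V_n\ \text{ on }\Omega_n,\qquad \|V_n\|_{H^a}^2\le K_n,\qquad \mathbb Ee^{\langle\varphi,G_n\rangle}\le\exp\big(\tfrac12K_n\|\varphi\|_{H^{-\kappa s}}^2\big)$$

*for every trigonometric polynomial $\varphi$.*

**Proof.** The constant $c$ in $K_n$ may increase from line to line.

**Step 1: Truncation.** Let $\Pi_0$ project onto the constants and $\Pi_j$ onto the frequencies $2^{j-1}\le|k|<2^j$. The fields $Z_j=\Pi_jZ$ are independent and stationary. The covariance of $Z_j$ on $L^2$ has operator norm at most $c2^{-2js}$.

Fix $h_1\in(\theta,h)$. Bernstein's inequality gives $\mathbb E\|Z_j\|_\infty^p\le c_p2^{jd}2^{-jhp}$ for all $p\ge2$. Hence $S=\sup_j2^{jh_1}\|Z_j\|_\infty$ is almost surely finite. By Fernique's theorem, the events $\Omega_n=\{n-1\le S<n\}$ have the required probabilities.

Fix $n$. Let $\tilde Z_j$ be the nearest point to $Z_j$, in $L^2$, of the convex set

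$$\{z\in\Pi_jL^2:\|z\|_\infty\le n2^{-jh_1}\}.$$

The nearest-point map is $1$-Lipschitz and commutes with translations. The $\tilde Z_j$ are therefore independent and stationary. Bernstein's inequality gives $\sum_j\|\tilde Z_j\|_{\mathcal C^\theta}\le cn$.

Put $\tilde X=F(\sum_j\tilde Z_j)$, which equals $F(Z)$ on $\Omega_n$. Let $M_j=\mathbb E[\tilde X\mid Z_0,\dots,Z_j]$, and define

$$V_n=\sum_{\ell\ge0}\Pi_\ell M_{\lfloor\kappa\ell\rfloor},\qquad G_n=\tilde X-V_n .$$

**Step 2: The smooth part.** Fix $z=\sum_{i\le j}\tilde Z_i$, and let $\mathbb E'$ integrate over $Z'=\sum_{i>j}\tilde Z_i$. Since $Z'$ is stationary,

$$T_\tau M_j=\mathbb E'\mathcal F(\tau,T_\tau z+T_\tau Z')=\mathbb E'\mathcal F(\tau,T_\tau z+Z').$$

The function $z$ has frequencies below $2^j$. Derivatives of order $m$ of $\tau\mapsto T_\tau z$ thus have $\mathcal C^\theta$-norm at most $c_mn2^{jm}$. The chain rule and the first regularity condition give $\|M_j\|_{H^m}\le K_n2^{jm}$ for each fixed $m$. Hence

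$$\|\Pi_\ell M_{\lfloor\kappa\ell\rfloor}\|_{H^a}\le K_n2^{\ell(a-(1-\kappa)m)} .$$

Choosing $m$ large proves the bound on $V_n$.

**Step 3: The sub-Gaussian part.** Let $\varphi^j=\sum_{\ell:\lfloor\kappa\ell\rfloor<j}\Pi_\ell\varphi$. Since $M_j\to\tilde X$,

$$\langle\varphi,G_n\rangle=\sum_{j\ge1}\langle\varphi^j,M_j-M_{j-1}\rangle .$$

Fix $Z_0,\dots,Z_{j-1}$. By the second regularity condition, $\langle\varphi^j,M_j\rangle$ is a Lipschitz function of $Z_j\in L^2$ with constant $K_n\|\varphi^j\|_{L^2}$. Its conditional mean is $\langle\varphi^j,M_{j-1}\rangle$. Gaussian concentration yields

$$\mathbb E\big[e^{\langle\varphi^j,M_j-M_{j-1}\rangle}\mid Z_0,\dots,Z_{j-1}\big]\le\exp\big(K_n2^{-2js}\|\varphi^j\|_{L^2}^2\big).$$

We iterate this bound and apply Fatou's lemma. The claim follows because

$$\sum_j2^{-2js}\|\varphi^j\|_{L^2}^2\le c\sum_\ell2^{-2\kappa\ell s}\|\Pi_\ell\varphi\|_{L^2}^2\le c\|\varphi\|_{H^{-\kappa s}}^2 .\qquad∎$$

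A real random variable with $\mathbb Ee^{uG}\le e^{u^2\rho/2}$ for all $u$ satisfies $\mathbb EG^4\le16\rho^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\langle\varphi,G_n\rangle^21_{\Omega_n}\big]\le4\sqrt{p_n}\,K_n\|\varphi\|_{H^{-\kappa s}}^2. \tag{6}$$

Taking $a=s$ and summing over $n$ gives, for every $\kappa<1$,

$$\mathbb E\langle\varphi,F(Z)\rangle^2\le K\|\varphi\|_{H^{-\kappa s}}^2. \tag{7}$$

### B.3 Proof of Theorem 7

We first show that for any $\alpha\in\mathbb R$, $\kappa\in(0,1)$ and $q\in[1,2]$,

$$\mathcal K_N(r)\le K\Big(1+r+r^q\sum_{|k|\le N}\langle k\rangle^{-2q(\kappa s-\alpha)}\Big), \tag{8}$$

with $K$ independent of $r$ and $N<\infty$.

**Step 1: An entropy inequality.** Project all fields by $P_N$, and use coordinates in which the $U$-norm is Euclidean. Let $\zeta$ be a standard Gaussian vector with law $\gamma$, independent of everything else. For a random vector $A$, let $Q_A$ be the law of $\sqrt rA+\zeta$. Then $\mathcal K_N(r)=\mathrm{KL}(Q_X\|\gamma)$.

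The Donsker–Varadhan inequality, applied to $\log(dQ_A/d\gamma)$, gives

$$\mathrm{KL}(Q_X\|\gamma)\le2\,\mathrm{KL}(Q_X\|Q_A)+\log\int\Big(\frac{dQ_A}{d\gamma}\Big)^2d\gamma .$$

We bound the first term by joint convexity and compute the Gaussian integral in the second. For any coupling of $X$ and $A$, this gives

$$\mathrm{KL}(Q_X\|\gamma)\le r\,\mathbb E|X-A|^2+\log\mathbb Ee^{rA\cdot A'}, \tag{9}$$

where $A'$ is an independent copy of $A$.

**Step 2: The high frequencies.** Apply Proposition 12 with $a=\alpha$. In the present coordinates,

$$\mathbb Ee^{\varphi\cdot G_n}\le\exp\Big(\frac12\sum_k\rho_k\varphi_k^2\Big),\qquad \rho_k=K_n\langle k\rangle^{-2(\kappa s-\alpha)} .$$

Let $I=\{k:r\rho_k\le1/2\}$. Let $A$ agree with $G_n$ on $I$ and vanish elsewhere. Using the sub-Gaussian bound twice,

$$\mathbb Ee^{rA\cdot A'}\le\mathbb Ee^{\frac{r^2}2\sum_I\rho_kA_k^2}=\mathbb Ee^{r\sum_I\sqrt{\rho_k}\zeta_kA_k}\le\mathbb Ee^{\frac{r^2}2\sum_I\rho_k^2\zeta_k^2}=\prod_I(1-r^2\rho_k^2)^{-1/2}.$$

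The last product is at most $\exp(\sum_Ir^2\rho_k^2)$. Conditioning both copies on $\Omega_n$ increases the expectation by at most a factor $p_n^{-2}$.

**Step 3: The remaining terms.** By (6),

$$r\,\mathbb E\big[|X-A|^21_{\Omega_n}\big]\le2rK_np_n+8\sqrt{p_n}\sum_{k\notin I}r\rho_k .$$

We apply (9) conditionally on each $\Omega_n$ of positive probability and use convexity of relative entropy. Since $r\rho_k\le2\min(r\rho_k,r^2\rho_k^2)$ outside $I$,

$$\mathcal K_N(r)\le\sum_n\Big(2p_n\log\frac1{p_n}+2rK_np_n+16\sqrt{p_n}\sum_{|k|\le N}\min(r\rho_k,r^2\rho_k^2)\Big).$$

Now $\min(x,x^2)\le x^q$, and the Gaussian decay of $p_n$ makes all sums over $n$ converge. This proves (8).

**Step 4: Conclusion.** Under the assumptions of the theorem, choose $\kappa$ with $2q(\kappa s-\alpha)>d$. Then (8) gives $\mathcal K_N(r)\le Kr^q$ for $r\ge1$. Convexity gives $\mathcal K_N(r)\le r\mathcal K_N(1)$ for $r\le1$. Finally, $\mathcal K_\infty=\sup_N\mathcal K_N$.

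In particular, the law of $Y_1$ is absolutely continuous with respect to that of $B_1$. The processes $Y$ and $B$ have the same bridges, so their path laws on $[0,1]$ are related in the same way. Blumenthal's law shows that $\mathcal M$ is trivial. ∎

## Appendix C. Proofs for Smooth Noise

Let $\eta_j=\mathbb E(\Delta_jZ(0))^2$, so that $\eta_j\asymp2^{-2jh}$ for large $j$. For random fields $f,f'\in\mathcal C^{h-}$, define the *bracket*

$$[f,f']=\lim_{j\to\infty}\eta_j^{-1}\,\Delta_jf\,\Delta_jf',$$

whenever the limit exists almost surely against continuous test functions.

We will use one consequence of Wick's formula. Suppose that two jointly stationary, jointly Gaussian centred fields have spectra bounded by $\Lambda$ and supported on $O(2^{jd})$ frequencies. Then each Fourier coefficient of their product has

$$\text{variance}\le c\,2^{jd}\Lambda^2. \tag{10}$$

### C.1 Computing Brackets

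The next lemma is a form of the paralinearization theorem of Bony (1981).

**Lemma 13.** *Let $f=(f_1,\dots,f_n)\in\mathcal C^{h-}$ and let $G$ be smooth. Let $L_j=\psi(2^{-j}D)$, with $\psi$ smooth and supported in $\{1<|\xi|<2\}$. For some $\epsilon>0$, uniformly on the torus,*

$$L_jG(f)=\nabla G(f)\cdot L_jf+O(2^{-j(h+\epsilon)}).$$

**Proof.** Put $a=\min(h,1)/2$. Choose $\kappa<1$ and $h'<h$ with $\kappa h'>h-a$. Write $f=f^\flat+f^\sharp$, where $f^\flat$ is a smooth low-pass filter of $f$ at frequency $2^{\kappa j}$. Then $\|f^\sharp\|_\infty=O(2^{-\kappa jh'})$ and

$$G(f)=G(f^\flat)+\nabla G(f^\flat)\cdot f^\sharp+O(2^{-2\kappa jh'}).$$

Derivatives of order $m$ of $G(f^\flat)$ are $O(2^{\kappa jm})$. Hence $L_jG(f^\flat)=O(2^{-(1-\kappa)jm})$ for every $m$.

The operator $L_j$ is convolution with a Schwartz kernel at scale $2^{-j}$, and $\nabla G(f^\flat)$ is bounded in $\mathcal C^a$. Commuting the two therefore costs $O(2^{-ja}\|f^\sharp\|_\infty)$. Replacing $\nabla G(f^\flat)$ by $\nabla G(f)$ afterwards costs $O(\|f^\sharp\|_\infty^2)$. Finally, $L_jf^\sharp=L_jf$ for large $j$. Both $2\kappa h'$ and $a+\kappa h'$ exceed $h$. ∎

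Errors of size $O(2^{-j(h+\epsilon)})$ do not affect brackets, because the other factor is $O(2^{-jh'})$ for every $h'<h$.

**Lemma 14.** *Let $q_1,q_2$ be smooth, even, real functions on the unit sphere, acting as homogeneous Fourier multipliers. Almost surely,*

$$\eta_j^{-1}\,\big(q_1(D)\Delta_jZ\big)\big(q_2(D)\Delta_jZ\big)$$

*converges against all continuous functions to the average of $q_1q_2$ over the sphere.*

**Proof.** The mean is a ratio of Riemann sums. It converges to the spherical average because $\chi$ is radial. By (10), each Fourier coefficient has variance $O(2^{4jh+jd-4js})=O(2^{-jd})$, so it converges almost surely. The case $q_1=q_2$ and the Cauchy–Schwarz inequality show that the $L^1$-norms are almost surely bounded. Trigonometric polynomials are dense in the continuous functions, and the claim follows. ∎

The null set does not depend on the test function, which may therefore depend on $Z$. Lemmas 13 and 14 give, for smooth $g_1,g_2$,

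$$[g_1(Z),g_2(Z)]=g_1'(Z)\,g_2'(Z). \tag{11}$$

### C.2 Brackets Survive Critical Noise

**Lemma 15.** *Let $f,f'\in\mathcal C^{h-}$ be random fields. Let $W$ be a centred stationary Gaussian field, independent of $(f,f')$, with spectrum at most $K\langle k\rangle^{-2\alpha_c}$.*

1. *If $[f,f']$ exists, it is determined by $(f+W,f')$.*
2. *If $[f,f]$ exists, it is determined by $f+W$.*

**Proof.** Fix a real trigonometric polynomial $\psi$. Given $f'$, the variable $\eta_j^{-1}\int\psi\,\Delta_jf'\,\Delta_jW$ is a centred Gaussian with variance at most

$$c\,2^{4jh-2j\alpha_c}\|\Delta_jf'\|_\infty^2=O\big(2^{-j(d/2-2(h-h'))}\big). \tag{12}$$

For $h'$ close to $h$ this is summable, so the variable tends to zero almost surely. This proves the first claim. It also removes the cross term in the second claim.

By (10), the centred variables

$$\eta_j^{-1}\int\psi\,\big((\Delta_jW)^2-\mathbb E(\Delta_jW)^2\big)$$

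have variance $O(2^{4jh+jd-4j\alpha_c})=O(1)$. They are independent. Their average over $J<j\le2J$ therefore tends to zero in $L^2$. Consequently,

$$\frac1J\sum_{J<j\le2J}\eta_j^{-1}\int\psi\,\big((\Delta_j(f+W))^2-\mathbb E(\Delta_jW)^2\big)\longrightarrow\int\psi\,[f,f]$$

in probability. The left-hand side is a function of $f+W$. ∎

### C.3 Proof of Theorem 8

The last assertion follows from (7) with $\kappa s\ge\alpha_c$.

It suffices to treat $Y=X+\sigma W$ with $W\sim\mathcal N(0,C_{\alpha_c})$ and $\sigma$ arbitrary. Indeed, a noise of smoothness at least $\alpha_c$ can be brought to this form by adding an independent Gaussian field. By Fubini's theorem, a recovery formula remains valid when the added field is frozen at a suitable value.

**Pointwise nonlinearities.** Put $\phi=(g')^2$. By (11) and the second part of Lemma 15, $Y$ determines $\phi(Z)=[X,X]$. If $\phi$ is injective, this determines $Z$ and hence $X$.

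In general, $Y$ also determines $[\phi(Z),\phi(Z)]=\phi'(Z)^2$. By the first part of Lemma 15, it determines $[X,\phi(Z)]=g'(Z)\phi'(Z)$ as well.

Let $Z$ and $\bar Z$ be conditionally independent copies given $Y$. Almost surely, at every point of the torus,

$$\phi(Z)=\phi(\bar Z),\qquad \phi'(Z)^2=\phi'(\bar Z)^2,\qquad g'(Z)\phi'(Z)=g'(\bar Z)\phi'(\bar Z). \tag{13}$$

We claim that $E=g(\bar Z)-g(Z)$ is constant.

Suppose that $\phi'(Z(x_0))\ne0$. Then $\phi$ has a smooth local inverse near $\bar Z(x_0)$. On a small ball around $x_0$ we can thus write $\bar Z=\vartheta(Z)$, where $\vartheta$ is smooth and $\vartheta'(Z)=\phi'(Z)/\phi'(\bar Z)$. By (13),

$$(g\circ\vartheta-g)'(Z)=\frac{g'(\bar Z)\phi'(\bar Z)\,\phi'(Z)}{\phi'(\bar Z)^2}-g'(Z)=0 .$$

The image of the ball under $Z$ is an interval, so $E$ is constant on the ball. Hence $E$ takes countably many values on the open set $\{\phi'(Z)\neq0\}$.

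On the complement, both $Z$ and $\bar Z$ take values in the zero set of $\phi'=2g'g''$. This set is countable, because zeros of $g'$ at which $g''\ne0$ are isolated. The continuous function $E$ therefore has countable range on a connected space, so it is constant.

Two conditionally independent copies of $X-\int X$ thus coincide. This means that $X-\int X$ is determined by $Y$.

**Darcy's equation.** Let $v=\nabla u$, which lies in $\mathcal C^{h-}$ by Schauder theory. Applying $\partial_a\langle D\rangle^{-1}$ to $Y$ gives $v_a$ plus a noise to which Lemma 15 applies.

Let $Q$ be the projection onto gradients, with symbol $Q_{ab}=\omega_a\omega_b$ for $\omega=\xi/|\xi|$. Then $Qv=v$, and the equation says that $Q(e^Zv)$ is smooth. Apply Lemma 13 to $e^Zv_b$ with the multiplier $Q_{ab}\Delta_j$, sum over $b$, and divide by $e^Z$. This gives

$$\Delta_jv_a=-\sum_bv_b\,Q_{ab}\Delta_jZ+O(2^{-j(h+\epsilon)}).$$

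By Lemma 14, $[v_a,v_c]$ is the spherical average of $\omega_a\omega_c(\omega\cdot v)^2$. Using Lemma 13 again for $|v|^2$, we find

$$\sum_a[v_a,v_a]=\frac{|v|^2}d,\qquad [v_a,|v|^2]=\frac{6\,|v|^2v_a}{d(d+2)} .$$

By Lemma 15, $Y$ determines first $|v|^2$ and then $|v|^2v$. These determine $v$, and hence $u$ and $X$. ∎

### C.4 Proof of Theorem 9

Suppose that $b>b_*$. Choose $\kappa<1$ with $b_1:=b_*+2(1-\kappa)s<b$. For $q=2$, the sum in (8) is $O(N^{2b_1})$, so $\mathcal K_N(N^{-b_1})\le K$. By convexity, $\mathcal K_N(r)\le KrN^{b_1}$ for smaller $r$. This tends to zero when $r\asymp N^{-b}$.

Suppose that $b<b_*$. We observe $P_N(X+\sigma W)$ with $\sigma^2\le N^b$. Choose $j$ with $2^{j+1}\le N<2^{j+2}$, and use the single statistic

$$\eta_j^{-1}\int\psi\,\big((\Delta_j(X+\sigma W))^2-\sigma^2\mathbb E(\Delta_jW)^2\big).$$

By (10), the pure noise term has variance $O(\sigma^4N^{-2b_*})$. The conditional variance of the cross term is the bound (12) multiplied by $O(\sigma^2N^{-b_*})$. Both tend to zero. By (11), the remaining term tends to $\int\psi\,g'(Z)^2$. ∎

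## Appendix D. Proof of Theorem 10

The process $P_NY$ is Markov. Given $P_NY_{r_i}=y$, its later increments are of the form (2), with the posterior law of $P_NX$ as data distribution. The step of the sampler from $y$ is of the same form, with a point mass at $\tilde m(r_i,y)$ as data distribution.

The chain rule for relative entropy and (4) therefore bound the divergence in the theorem by

$$\mathcal K_N(r_0)+\frac12\sum_{i<M}\int_{r_i}^{r_{i+1}}\mathbb E\|m_N(r,P_NY_r)-\tilde m(r_i,P_NY_{r_i})\|_U^2\,dr .$$

By orthogonality of martingale increments, the integrand equals $e_N(r)-e_N(r_i)$ plus the score error at $r_i$. Using (5) and the monotonicity of $e_N$, the whole expression is at most

$$\tfrac\delta2e_N(r_0)+\tfrac\delta2\big(e_N(r_M)-e_N(r_0)\big)+\tfrac12\varepsilon_{\rm Loss}.$$

By (5) and Theorem 7, $e_N(r_M)\le2\mathcal K_N(2r_M)/r_M\le K(1+r_M^{q-1})$. This proves the first bound.

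For the stated grid, $r_M=(M+1)^{1/(q+1)}$ and $\delta r_M^{q-1}=1/r_M$. Moreover, $\mathbb E\|P_N(Y_{r_M}/r_M-X)\|_H^2\le\operatorname{tr}C/r_M$. Pinsker's inequality gives $d_{\rm BL}\le\sqrt{2\,\mathrm{KL}}$, and the second bound follows from the triangle inequality. ∎

## Appendix E. Proof of Theorem 11

### E.1 The Structure of the Field

Let $A=1-\Delta$, with eigenvalues $a_k=\langle k\rangle^2$. Let $\xi$ be space-time white noise on $\mathbb R\times\mathbb T^3$. In this appendix, $Z(t)$ is the stationary solution of $(\partial_t+A)Z=\sqrt2\,\xi$. Its Fourier modes have time covariance $e^{-|t-t'|a_k}/a_k$. Define

$$I_n=\int_0^\infty e^{-tA}\,{:}Z(-t)^n{:}\;dt,\qquad n=2,3,$$

as limits of Fourier truncations. Write $\prec$ for Bony's paraproduct.

We use the solution theory of the equation $(\partial_t+A)\Phi=-\lambda\Phi^3+\sqrt2\,\xi$, suitably renormalized. It is due to Hairer (2014), and in the paracontrolled form below to Catellier and Chouk (2018) and Mourrat and Weber (2017). Invariance of the $\Phi^4_3$ measure is proved by Hairer and Matetski (2018); see also Gubinelli and Hofmanová (2021). Evaluating a stationary solution at time zero gives the following statement.

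**Known result.** *Almost surely, $Z$ and ${:}Z^2{:}$ are continuous in time with values in $\mathcal C^{-1/2-}$ and $\mathcal C^{-1-}$ respectively. Moreover, $I_2\in\mathcal C^{1-}$ and $I_3\in\mathcal C^{1/2-}$, with finite moments of the corresponding norms. A $\Phi^4_3$ field $\Phi$ can be coupled with $\xi$ so that, for some $\epsilon_0>0$, almost surely*

$$\Psi:=\Phi-Z(0)\in\mathcal C^{1/2-},\qquad \Psi+\lambda I_3+3\lambda\,\Psi\prec I_2\in\mathcal C^{1+\epsilon_0}. \tag{14}$$

### E.2 Forgetting for $\alpha<1$

The paraproduct $\Psi\prec I_2$ lies in $\mathcal C^{1-}\subset H^\alpha=U$. By (14), $\Phi=\Xi(\xi)+V$ with $\Xi=Z(0)-\lambda I_3$ and $V\in U$.

Shift $\xi$ by a smooth, compactly supported function. Then $Z$ changes by a smooth function $w$ that vanishes for sufficiently negative times. The binomial formula for Wick powers holds for the truncations and passes to the limit. It shows that $I_3$ changes by

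$$\int_0^\infty e^{-tA}\big(3w\,{:}Z^2{:}+3w^2Z+w^3\big)(-t)\,dt .$$

The expression in parentheses is bounded in $\mathcal C^{-1-\epsilon}$ for every $\epsilon>0$ and vanishes for large $t$. The smoothing estimate for the heat semigroup places the integral in $\mathcal C^{1-}\subset U$. Lemma 4 applies. ∎

### E.3 Inversion for $\alpha\ge1$

Put $y_j=\Delta_j(Z(0)+\sigma W)$. These fields are independent, and the spectrum of $y_j$ is $O(2^{-2j})$. For every $\epsilon>0$, almost surely,

$$\|y_j\|_\infty=O(2^{j(1/2+\epsilon)}),\qquad \|\Delta_j\Psi\|_\infty=O(2^{-j(1/2-\epsilon)}).$$

**Step 1: Expansion of the cube.** Only boundedly many terms of the paraproduct contribute to $\Delta_j(\Psi\prec I_2)$. In each of them, we commute $\Delta_j$ with the low-frequency factor and then replace that factor by $\Psi$, as in Lemma 13. This gives

$$\Delta_j(\Psi\prec I_2)=\Psi\,\Delta_jI_2+O(2^{-j(3/2-2\epsilon)}).$$

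The terms $3y_j(\Delta_j\Psi)^2$ and $(\Delta_j\Psi)^3$ tend to zero uniformly. Inserting (14) into $3y_j^2\Delta_j\Psi$, we obtain, almost surely and uniformly in space,

$$\big(\Delta_j(\Phi+\sigma W)\big)^3=y_j^3-3\lambda\,y_j^2\Delta_jI_3-9\lambda\,\Psi\,y_j^2\Delta_jI_2+o(1). \tag{15}$$

Fix a frequency $p$, and take $j$ so large that $|p|<2^j$.

**Step 2: The Gaussian cube.** The coefficient of $y_j^3$ at $p$ equals that of ${:}y_j^3{:}$. It is centred, and its variance is a sum of $O(2^{6j})$ terms of size $O(2^{-6j})$. By independence, its average over $J<j\le2J$ tends to zero in $L^2$.

**Step 3: The mixed terms.** We claim that, in $L^2$,

$$\widehat{y_j^2\Delta_jI_2}(p)\to\tfrac23\beta\,1_{p=0},\qquad \widehat{y_j^2\Delta_jI_3}(p)\to2\beta\,\hat Z(0,p). \tag{16}$$

Since $\Delta_jI_n$ has no frequency $p$, we may replace $y_j^2$ by ${:}y_j^2{:}$.

Let $\Gamma_\ell(t,\cdot)$ be the convolution on $\mathbb Z^3$ of $\chi(2^{-j}k)e^{-ta_k}$ with $\ell$ copies of $\chi(2^{-j}k)e^{-ta_k}/a_k$. The latter function is the cross-spectrum of $y_j$ and $Z(-t)$, and its $\ell^1$-norm is $O(2^j)$. For $\ell\le2$, it follows that $\Gamma_\ell$ is supported in $|k|\le6\cdot2^j$ and

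$$0\le\Gamma_\ell(t,k)\le c\,2^{j\ell}e^{-4^jt}. \tag{17}$$

Set

$$R_{n,\ell}=\int_0^\infty\Gamma_\ell(t,D)\,{:}Z(-t)^{n-\ell}{:}\;dt,$$

so that $R_{n,0}=\Delta_jI_n$. With $\diamond$ denoting the Wick product, the product formula reads

$${:}y_j^2{:}\;\Delta_jI_n={:}y_j^2{:}\diamond R_{n,0}+2n\;y_j\diamond R_{n,1}+n(n-1)R_{n,2}. \tag{18}$$

Symmetrization of a chaos kernel does not increase its norm. We may therefore bound the variance of each Wick product, up to a constant, as if its two factors were independent. The variance of one Fourier coefficient is then at most the supremum of the spectrum of the first factor times the pointwise variance of the second.

The spectrum of ${:}y_j^2{:}$ is $O(2^{-j})$, and $R_{n,0}$ has bounded pointwise variance. The first term of (18) thus has variance $O(2^{-j})$.

At a fixed time, both $Z$ and ${:}Z^2{:}$ have spectrum $O(\langle k\rangle^{-1})$. By (17) and Minkowski's inequality,

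$$\mathbb ER_{n,1}(x)^2\le c\,(2^j4^{-j})^2\sum_{|k|\le6\cdot2^j}\langle k\rangle^{-1}=O(1),\qquad \mathbb ER_{2,0}(x)^2=O(2^{-2j}). \tag{19}$$

The second term of (18) thus has variance $O(2^{-2j})$.

For the third term, symmetrizing in $k_1,k_2,k_3$ gives

$$\int_0^\infty\Gamma_2(t,p)\,dt=\sum_{k_1+k_2+k_3=p}\frac{\prod_i\chi(2^{-j}k_i)}{a_{k_1}a_{k_2}(a_{k_1}+a_{k_2}+a_{k_3})}=\frac13\sum_{k_1+k_2+k_3=p}\ \prod_i\frac{\chi(2^{-j}k_i)}{a_{k_i}} .$$

This Riemann sum tends to $\beta/3$. The constant $\beta$ is positive because the set where $\chi>0$ contains three vectors with sum zero.

For $n=2$, the last term of (18) is the constant $2\int_0^\infty\Gamma_2(t,0)\,dt$. For $n=3$, its coefficient at $p$ is $6\int_0^\infty\Gamma_2(t,p)\hat Z(-t,p)\,dt$. By (17) the weight concentrates at $t=0$, and $\hat Z(\cdot,p)$ is continuous in $L^2$. This proves (16).

**Step 4: Conclusion.** Let

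$$\Theta_J=\frac1J\sum_{J<j\le2J}y_j^2\,\Delta_jI_2 .$$

Since $\mathbb Ey_j(x)^4=O(2^{2j})$, the second bound in (19) gives $\sup_J\mathbb E\|\Theta_J\|_{L^1}<\infty$. By (16), the Fourier coefficients of $\Theta_J$ converge in probability to those of the constant $2\beta/3$.

The field $\Psi$ is continuous, so it is almost surely the uniform limit of its Fejér means. These facts together give $\widehat{\Psi\Theta_J}(p)\to\frac23\beta\,\hat\Psi(p)$ in probability.

Averaging (15) over $J<j\le2J$, the coefficient at $p$ therefore converges in probability to

$$-6\lambda\beta\,\hat Z(0,p)-6\lambda\beta\,\hat\Psi(p)=-6\lambda\beta\,\hat\Phi(p).$$

This is (3), and it shows that $\Phi$ is determined by $\Phi+\sigma W$. ∎

## References

M. Abouzaid et al. First Proof. arXiv:2602.05192, 2026, with the accompanying solutions.

A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

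N. Barashkov and M. Gubinelli. The $\Phi^4_3$ measure via Girsanov's theorem. *Electron. J. Probab.*, 26, 2021.

G. Baxter. A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.*, 7, 1956.

V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14, 1981.

R. Catellier and K. Chouk. Paracontrolled distributions and the 3-dimensional stochastic quantization equation. *Ann. Probab.*, 46, 2018.

G. Chen et al. NAGO: noise-aware generative operator via flow matching. arXiv:2610.38273, 2026.

Y. Chen and E. Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. Preprint, 2025.

P. Cheridito. Mixed fractional Brownian motion. *Bernoulli*, 7, 2001.

C. Chong, T. Delerue and F. Mies. Rate-optimal estimation of mixed semimartingales. *Ann. Statist.*, 53, 2025.

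D. Ebin and J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.*, 92, 1970.

D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

G. Greco. A Malliavin-Gamma calculus approach to score based diffusion generative models for random fields. arXiv:2505.13189, 2025.

M. Gubinelli and M. Hofmanová. A PDE construction of the Euclidean $\Phi^4_3$ quantum field theory. *Comm. Math. Phys.*, 384, 2021.

P. Hagemann et al. Multilevel diffusion: infinite dimensional score-based diffusion models for image generation. Preprint, 2023.

M. Hairer. A theory of regularity structures. *Invent. Math.*, 198, 2014.

M. Hairer and K. Matetski. Discretisations of rough stochastic PDEs. *Ann. Probab.*, 46, 2018.

J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

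G. Kerrigan, J. Ley and P. Smyth. Diffusion generative models in infinite dimensions. *AISTATS*, 2023.

J. H. Lim et al. Score-based diffusion models in function space. arXiv:2302.07400, 2023.

J.-C. Mourrat and H. Weber. The dynamic $\Phi^4_3$ model comes down from infinity. *Comm. Math. Phys.*, 356, 2017.

J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.*, 25, 2024.

G. Reeves and H. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

G. Roberts and O. Stramer. On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm. *Biometrika*, 88, 2001.

A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.*, 270, 2016.

Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.*, 117, 2007.

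S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 56, 2010.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.
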